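# Hybrid Angle Control Without the Möbius Strip: Generic Fragility of Almost Global Stability at Small Matching Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid angle control (HAC) of Tayyebi, Anta and Dörfler almost globally stabilizes a grid-forming converter with a half-angle feedback defined on a double cover of the circle. This paper asks whether the cover can be dropped. We consider their infinite-bus model, with proportional dc voltage control and small matching gain, under any real-analytic periodic angle feedback with two simple zeros per period. Every such feedback gives almost global stability. For nonresonant ac circuits, we prove that this property survives small unmodeled linear dynamics if and only if the two equilibria have the same dc voltage. Otherwise, a stable finite-dimensional perturbation of the matching gain, of arbitrarily small $H_\infty$ norm, creates an attracting periodic orbit. Hence HAC has a positive robustness margin for every circuit, whereas each $2\pi$-periodic feedback in the class has margin zero for an open dense set of circuits. For a stiff dc link and all but finitely many small gains, the perturbation can instead be placed in the dc-side admittance, which remains passive.

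**Index Terms:** grid-forming control, hybrid angle control, almost global stability, unmodeled dynamics, homoclinic bifurcation.

## I. Introduction

Grid-forming converters are expected to resynchronize after large disturbances, so global stability certificates are of particular value for them. Matching control [2] ties the converter frequency to the dc voltage through a gain $\eta$. HAC [1] adds the term $-\gamma\sin((\theta-\theta_{\rm r})/2)$ and achieves almost global asymptotic stability (AGAS) once $\eta/\gamma$ is small. Later work treats hybrid ac/dc grids [3], control variants and hardware-in-the-loop tests [4], and incremental passivity [5]. The stability conditions in these works are sufficient conditions.

The half-angle term has period $4\pi$, so the angle evolves on the boundary of a Möbius strip. Voltage measurements determine the angle only modulo $2\pi$, and the implementation in [1, Prop. 5] is discontinuous at the antipodal angle. A natural improvement would be a smooth feedback on the circle with the same guarantees. Topology forbids global stability on the circle [6], but it does not forbid AGAS.

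We determine how far this improvement can go for the model of [1], small matching gains, and analytic feedbacks with two simple zeros per period. The nominal guarantee carries over to the circle, but its robustness generically does not. In practice the dc voltage is filtered [4, Sec. II-H], so $\eta$ is really a transfer function $H(s)$. For HAC, the condition of [1] remains valid with $\|H\|_\infty$ in place of $\eta$. For a $2\pi$-periodic feedback and a generic circuit, *no positive bound on $\|H\|_\infty$ guarantees AGAS*, however strong the angle feedback is.

The closest earlier result points the other way. Angeli and Praly [7] show that AGAS of gradient-like systems with exponentially unstable equilibria survives disturbances of small *amplitude*. Converse small-gain theorems [8] concern the loss of a finite $L_2$ gain, and the feedbacks in [9] destabilize the equilibrium itself. Our perturbations leave the desired equilibrium exponentially stable and create a second attractor. To our knowledge, this mechanism is new. We therefore state it for general nonlinear systems (Theorem 2).

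The proof combines several classical ideas: the gap between peak and $H_\infty$ gains [10], chirp compression as used in radar, gluing of connecting orbits in the manner of Lin [11], coprime factorization [12], and Shilnikov's homoclinic bifurcation theorem [13], [14].

Section II describes the model, and Section III contains the analysis and the main result. Section IV treats unmodeled dc source dynamics, Section V gives an example, and Section VI concludes.

## II. Model Description

### A. Preliminaries and Notation

A *filter* is a real, finite-dimensional, single-input single-output linear time-invariant system with a Hurwitz state matrix. For a transfer function, $\|H\|_\infty:=\sup_\omega|H(j\omega)|$. For signals, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms, and $\hat w$ is the Fourier transform.

Bounded functions of frequency act on $L_2(\mathbb R)$ as Fourier multipliers. Thus a strictly proper rational function without imaginary poles acts through an exponentially decaying kernel, which is noncausal if there are unstable poles.

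An *entire* solution is one defined for all real times. An equilibrium is AGAS if it is asymptotically stable and attracts all initial states outside a Lebesgue null set. The letters $K,k$ denote positive constants that may change from line to line.

### B. Converter Connected to a Stiff Grid

In complex dq coordinates, with $\tilde v:=v_{\rm dc}-v_{\rm dc,r}$, the model is

$$
\begin{aligned}
\dot\theta&=u-\phi(\theta),\\
\tau\,\dot i_{\rm dc}&=i_{\rm r}-\kappa\tilde v-i_{\rm dc},\\
c_{\rm dc}\dot v_{\rm dc}&=i_{\rm dc}-g_{\rm dc}v_{\rm dc}-\mu\operatorname{Re}(e^{-j\theta}i)+i_\Delta,\\
\ell\,\dot i&=\mu v_{\rm dc}e^{j\theta}-(r+j\omega_0\ell)i-v,\\
c\,\dot v&=i-(g+j\omega_0c)v-i_{\rm g},\\
\ell_{\rm g}\dot i_{\rm g}&=v-(r_{\rm g}+j\omega_0\ell_{\rm g})i_{\rm g}-v_{\rm b}.
\end{aligned}\tag{1}
$$

The equations describe the relative angle, the dc source, the dc link, the LC filter and the line. The circuit parameters, $\tau$, $\kappa$, the modulation magnitude $\mu$, the frequency $\omega_0$ and the bus voltage $v_{\rm b}$ are positive. The loop is closed by two filters,

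$$u=H\tilde v,\qquad i_\Delta=\Delta_{\rm dc}\tilde v .$$

Unless stated otherwise, $\Delta_{\rm dc}=0$. The system in [1] has $H=\eta$ and $\phi(\theta)=\gamma\sin((\theta-\theta_{\rm r})/2)$.

For $i_\Delta=0$, the electrical state $z\in\mathbb R^8$ obeys $\dot z=A(\theta)z+z_0$. The conversion is lossless, so $E:=\operatorname{diag}(\tau/\kappa,c_{\rm dc},\ell,\ell,c,c,\ell_{\rm g},\ell_{\rm g})$ satisfies

$$z^\top EA(\theta)z\le-k|z|^2\quad\text{for all }\theta,z. \tag{2}$$

Let $\bar z(\theta)$ be the electrical steady state at a frozen angle, and let $\bar v(\theta)$ be the corresponding value of $\tilde v$. As in [1, Th. 1], we assume throughout that $i_{\rm r}$ is consistent, that is, $\bar v(\theta_{\rm r})=0$. Define

$$
q(s):=1+(cs+g)(\ell_{\rm g}s+r_{\rm g}),\qquad d(s):=(\ell s+r)q(s)+\ell_{\rm g}s+r_{\rm g},
$$

$$
Y:=\frac qd,\qquad Y_{\rm dc}:=c_{\rm dc}s+g_{\rm dc}+\frac{\kappa}{1+\tau s},\qquad \iota:=\frac{v_{\rm b}}{d(j\omega_0)}=|\iota|e^{j\vartheta}.
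$$

The polynomials $q,d$ are coprime, and $d$ is Hurwitz. In steady state, $i=\mu Y(j\omega_0)v_{\rm dc}e^{j\theta}-\iota$. With $G_0:=\kappa+g_{\rm dc}+\mu^2\operatorname{Re}Y(j\omega_0)>0$, this gives

$$\bar v(\theta)=\frac{\mu|\iota|}{G_0}\big(\cos(\theta-\vartheta)-\cos(\theta_{\rm r}-\vartheta)\big). \tag{3}$$

The circuit is *nonresonant* if no two roots of $d$ differ by $2j\omega_0$.

### C. Angle Feedbacks and Robustness Margin

**Definition 1** (Admissible feedback). A real-analytic function $\phi$ with period $2\pi m$, $m\in\mathbb N$, is *admissible* if it has exactly two zeros $\theta_{\rm r},\theta_1$ per period and $\phi'(\theta_{\rm r})>0>\phi'(\theta_1)$. The angle then evolves on $\mathbb R/2\pi m\mathbb Z$.

HAC is admissible with $m=2$ and $\theta_1=\theta_{\rm r}+2\pi$. Two examples with $m=1$ and $\theta_1=\theta_{\rm r}+\pi$ are

$$\gamma\sin(\theta-\theta_{\rm r})\qquad\text{and}\qquad\frac{\gamma\sin(\theta-\theta_{\rm r})}{\sqrt{2+2\cos(\theta-\theta_{\rm r})+\sigma}},\quad\sigma>0. \tag{4}$$

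The second is the implementation in [1, Prop. 5] with a regularized denominator.

The desired equilibrium is $x_{\rm s}:=(\theta_{\rm r},\bar z(\theta_{\rm r}))$, extended by zero filter states.

**Definition 2** (Margin). The *margin* at gain $\eta$ is the supremum of all $\epsilon\ge0$ such that $x_{\rm s}$ is AGAS for every filter with $\|H-\eta\|_\infty<\epsilon$.

## III. Closed-Loop Analysis

Throughout, $\phi$ is admissible. The threshold $\eta_0>0$ depends on $\phi$ and the plant, and it is decreased finitely many times.

### A. Nominal and Robust Stability

**Proposition 1** (Nominal stability). *There is $\eta_0>0$ such that, for $H=\eta\in[0,\eta_0)$, system (1) has exactly two equilibria: the exponentially stable point $x_{\rm s}$ and a hyperbolic saddle $x_{\rm u}$ with one unstable eigenvalue. Every solution converges to one of them, and $x_{\rm s}$ is AGAS. Every bounded entire solution other than $x_{\rm u}$ converges to $x_{\rm s}$.*

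*Proof.* At $\eta=0$, the Jacobians at the two equilibria are block triangular with blocks $-\phi'$ and $A(\theta)$. They are thus hyperbolic and of the stated types. Hence there are two fixed neighborhoods, each containing one equilibrium of that type for all small $\eta$. A forward solution that stays in one of them converges to its equilibrium, and an entire solution that stays there equals it.

By (2), there is $M$, independent of $\theta(\cdot)$, such that $|\tilde v|<M$ holds eventually along every solution and at all times along bounded entire solutions. The set $\{|\phi|\le2\eta_0M\}$ consists of arcs $I_{\rm s}\ni\theta_{\rm r}$ and $I_{\rm u}\ni\theta_1$ of length $O(\eta_0)$. Once $|\tilde v|<M$, the angle either remains in $I_{\rm u}$, or reaches $I_{\rm s}$ and remains there.

By (2), $z$ then ends up within $O(\eta_0)$ of $\bar z(\theta_1)$ or $\bar z(\theta_{\rm r})$, respectively. For a bounded entire solution whose angle never leaves $I_{\rm u}$, this bound holds at all times. For small $\eta_0$, these solutions lie in the neighborhoods above. Finally, the stable manifold of $x_{\rm u}$ is a null set. ∎

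**Theorem 1** (Equal dc voltages). *If $\bar v(\theta_1)=0$, there is $\eta_0>0$ such that $x_{\rm s}$ is AGAS for all filters with $\|H\|_\infty<\eta_0$ and $\|\Delta_{\rm dc}\|_\infty<\eta_0$.*

*Proof.* Norms are taken on $[0,t]$. Constants $K_0$ may depend on the filters and the initial state, but not on $t$.

Following Bakaev and Guzh (see [16]), choose $\nu_0\in(-1,1)$ such that $\phi-\nu_0|\phi|$ has mean zero. Its primitive $S$ is periodic, and

$$\dot S\le2|\phi||u|-(1-|\nu_0|)\phi^2 .$$

Therefore $\|\phi(\theta)\|_2+\|\dot\theta\|_2\le K\|u\|_2+K_0$.

Applying (2) to $e:=z-\bar z(\theta)$ gives $\|e\|_2\le K(\|\dot\theta\|_2+\|i_\Delta\|_2)+K_0$. Since $\bar v$ vanishes at both simple zeros of $\phi$, we have $|\bar v|\le K|\phi|$. Thus

$$\|\tilde v\|_2\le K(\|u\|_2+\|i_\Delta\|_2)+K_0\le 2K\eta_0\|\tilde v\|_2+K_0 .$$

If $2K\eta_0<1$, then $\tilde v$, $e$ and $\phi(\theta)$ are square integrable and have bounded derivatives. They tend to zero, so every solution converges to the equilibrium at $\theta_{\rm r}$ or at $\theta_1$.

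Now scale both filter outputs by a factor in $[0,1]$. For small $\eta_0$, the linearized loop gain at either equilibrium is below one on the imaginary axis. No eigenvalue crosses that axis, so $x_{\rm s}$ remains stable and the other equilibrium remains a hyperbolic saddle. ∎

**Remark 1** (Explicit margin of HAC). Let $i^\star$ be the equilibrium filter current. The condition of [1, Th. 2] is $\eta\Gamma<\gamma$, where

$$\Gamma:=\frac{1+\mu^2|i^\star|^2}{g_{\rm dc}}+\frac{\mu^2v_{\rm dc,r}^2}{r}.$$

Put $s_\theta:=\sin((\theta-\theta_{\rm r})/2)$. The derivative of the electrical error energy is at most

$$-\tfrac12g_{\rm dc}\tilde v^2+\big(2\mu^2|i^\star|^2/g_{\rm dc}+\mu^2v_{\rm dc,r}^2/r\big)s_\theta^2 .$$

By the arithmetic-geometric mean inequality, the $L_2$ gain from $s_\theta$ to $\tilde v$ is at most $\Gamma$. The gain from $u$ to $s_\theta$ is at most $1/\gamma$. The same bounds hold for the frequency responses at both equilibria. The proof above thus gives AGAS for HAC whenever $\Gamma\|H\|_\infty<\gamma$ and $\Delta_{\rm dc}=0$.

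### B. A General Fragility Theorem

Consider, on $\mathbb R^n$ or on a cylinder,

$$\dot x=f(x)+Bw,\qquad y=C(x-x_{\rm s}). \tag{5}$$

Here $f$ is real analytic, $w$ and $y$ are scalar, and $y$ does not depend on the angle. Let $x_{\rm s},x_{\rm u}$ be equilibria with Jacobians $A_{\rm s},A_{\rm u}$. Assume that $A_{\rm s}$ is Hurwitz, and that $A_{\rm u}$ has a simple eigenvalue $\lambda>0$ with all other eigenvalues in the open left half-plane. Put $P_{\rm s}:=C(s-A_{\rm s})^{-1}B$ and $P_{\rm u}:=C(s-A_{\rm u})^{-1}B$.

A real signal $w$ is *$\delta$-cheap* if $\hat w$ is smooth, has compact support in $\{0<|\omega|<\delta\}$, and satisfies $|\omega\hat w(\omega)|\le\delta$. Such a signal is the response to a unit step of a noncausal system with gain at most $\delta$. Its amplitude need not be small.

**Theorem 2** (Fragility). *Assume the following.*

- *(A1) An unforced solution $x_0$ runs from $x_{\rm u}$ at $t=-\infty$ to $x_{\rm s}$ at $t=+\infty$.*
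- *(A2) $C(x_{\rm u}-x_{\rm s})\ne0$ and $P_{\rm s}(0)\ne P_{\rm u}(0)$.*
- *(A3) The mode $\lambda$ is controllable from $B$, and no stable eigenvalue of $A_{\rm u}$ is a root of $C\operatorname{adj}(s-A_{\rm u})B$.*
- *(A4) For every $\delta>0$, some $\delta$-cheap input $w_*$ admits a solution $x_*$ from $x_{\rm s}$ to $x_{\rm u}$.*

*Then for every $\epsilon>0$ there is a filter $\Delta$ with $\|\Delta\|_\infty<\epsilon$ such that (5) with $w=\Delta y$ has a nonconstant, orbitally asymptotically stable periodic solution.*

The idea is to turn the output step produced by $x_0$ into a delayed copy of $w_*$, which returns the state to the saddle. A direct attempt fails, because the return produces a second step and thus another large pulse. Our filter therefore emits only two low-amplitude chirps. Near $x_{\rm s}$, a second pass through the loop compresses them into $w_*$. Near $x_{\rm u}$, the second pass is cancelled. This yields a homoclinic orbit, which we then split using the following result.

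**Shilnikov's theorem** ([13], [14, Ch. 13]; see [15, Ch. 6] for the integral condition). *Let a smooth family $\dot X=\mathcal F(X,\sigma)$ have, at $\sigma=0$, an orbit homoclinic to a saddle. Suppose the saddle has a simple eigenvalue $\lambda>0$ and all its other eigenvalues have real part below $-\lambda$. Let $\Psi\ne0$ be the bounded solution of the adjoint variational equation. If $\int\Psi^\top\partial_\sigma\mathcal F\,dt\ne0$ along the orbit, then an asymptotically stable periodic orbit exists for all small $\sigma$ of one sign.*

The next lemma provides the eigenvalue condition at no cost in gain. Fix $\beta>\lambda$ and put

$$V(s):=\frac{s\det(s-A_{\rm u})}{(s+\beta)^{n+1}}.$$

Let $\mathcal A$ be the space of functions that are holomorphic in the right half-plane, continuous on its closure including $\infty$, and real on the positive axis. It carries the supremum norm.

**Lemma 1** (Pole placement). *Under (A3), there is a dense affine subset $\mathcal X\subset\mathcal A$ with the following property. If $Q\in V\mathcal X$ and $\|P_{\rm u}Q\|_\infty\le1/2$, then $\Delta:=Q/(1+P_{\rm u}Q)$ is realized by a filter with $\Delta(0)=0$ and $\|\Delta\|_\infty\le2\|Q\|_\infty$. The closed-loop eigenvalues at the saddle are $\lambda$, which is simple, and $-\beta$.*

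All lemmas are proved in the Appendix.

*Proof of Theorem 2.*

**Step 1: Constants.** Let $D:=P_{\rm s}-P_{\rm u}$, and let $y_0$ be the output along $x_0$. Then $\dot y_0$ decays exponentially. By (A2), there are $k_0,\delta_0>0$ with

$$|D(j\omega)\,\widehat{\dot y_0}(\omega)|\ge k_0\quad\text{for }|\omega|\le\delta_0 .$$

Fix $\epsilon_1>0$ with $6\epsilon_1<\epsilon$ and $6\epsilon_1\|P_{\rm u}\|_\infty\le1$. Put $\delta:=\min(\delta_0,k_0\epsilon_1^2)$ and take $w_*,x_*$ from (A4).

A linear equation whose matrix converges to a hyperbolic limit has an exponential dichotomy on the corresponding half-line. On a right half-line, its stable spaces converge to that of the limit [17]. Two consequences follow.

First, $x_*-x_{\rm s}\in W^{1,2}(-\infty,0)$ and $x_*-x_{\rm u}\in W^{1,2}(0,\infty)$.

Second, the adjoint equation along $x_*$ has a nonzero solution $\psi$ that decays exponentially at $+\infty$. Its direction tends to the left eigenvector for $\lambda$, so $\psi^\top B\not\equiv0$ by (A3). It also decays exponentially at $-\infty$, because $A_{\rm s}$ is Hurwitz. The Fourier transform of $\psi^\top B$ is therefore analytic and not identically zero. Hence there is a $\delta$-cheap $w_\circ$ with

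$$\int\psi^\top Bw_\circ\,dt\ne0. \tag{6}$$

Put $w_\alpha:=w_*+\alpha w_\circ$ for $|\alpha|\le1$. From now on $T\to\infty$, and all estimates are uniform in $\alpha$. Constants may depend on the choices above, but not on $T$. For any signal, write $w^\sharp(t):=w(t-5T)$.

**Step 2: A reference orbit.** Lift $x_0$ and $x_*$ to $\mathbb R^n$ so that they share the limit $x_{\rm s}$, and set $\bar x:=x_0+x_*^\sharp-x_{\rm s}$. Its defect $\bar\rho:=\dot{\bar x}-f(\bar x)-Bw_*^\sharp$ satisfies

$$|\bar\rho|\le K|x_0-x_{\rm s}|\,|x_*^\sharp-x_{\rm s}|,$$

so $\|\bar\rho\|_2=o(1)$. Let $A_T(t)$ be the Jacobian of $f$ at $x_0(t)$ for $t\le T$, and at $x_*^\sharp(t)$ for $t>T$. It differs uniformly by $o(1)$ from the Jacobian along $\bar x$.

**Lemma 2** (Linear response). *For large $T$, there are uniformly bounded linear maps $\mathcal S:L_2\to W^{1,2}$ and $\nu:L_2\to\mathbb R$ such that $\xi=\mathcal Sh$ and $\nu=\nu(h)$ satisfy*

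$$\dot\xi=A_T\xi+h+\nu Bw_\circ^\sharp, \tag{7}$$

$$\|\xi\|_\infty+|\nu|\le K\min(\|h\|_2,\|h\|_\infty). \tag{8}$$

*Define $\mathcal Ze:=C\mathcal SBe-P_{\rm u}\big(e+\nu(Be)w_\circ^\sharp\big)$. Up to $L_2$ errors of size $o(1)\|e\|_2$:*

- *(Z1) $\mathcal Ze=De$ if $e$ is supported in $[0.1T,4.9T]$;*
- *(Z2) $\mathcal Ze=0$ if $e$ vanishes on $[-0.1T,5.1T]$;*
- *(Z3) $\mathcal Ze$ vanishes before time $t-0.1T$ if $e$ vanishes before time $t$.*

**Step 3: The filter.** Choose a smooth even function $\chi$ with values in $[0,1]$ and compact support $J\subset\{0<|\omega|<\delta\}$. Take $\chi=1$ on the supports of $\hat w_*$ and $\hat w_\circ$. Define

$$\varphi_1:=2\omega+\frac{\omega|\omega|}{8\delta},\qquad \varphi_2:=5\omega-\varphi_1,$$

$$U_1:=\epsilon_1\chi\,e^{-jT\varphi_1},\qquad U_2:=\frac{j\omega\,\hat w_\alpha}{2\epsilon_1D\,\widehat{\dot y_0}}\,e^{-jT\varphi_2},\qquad U:=U_1+U_2 .$$

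Then $|U|\le2\epsilon_1$. For $|\omega|\le\delta$, we have $\varphi_1'\in[2,2.25]$ and $\varphi_2'\in[2.75,3]$.

**Lemma 3** (Chirps). *Let $a\in L_2$ be fixed and supported in $J$. Let $\varphi=c_1\omega+c_2\omega|\omega|$, with $c_2\ne0$ and $\varphi'([-\delta,\delta])\subset(t_-,t_+)$. The inverse transform of $ae^{-jT\varphi}$ has supremum norm $o(1)$, and its $L_2$ norm outside $[t_-T,t_+T]$ is $o(1)$. If $a$ is smooth, its $L_1$ norm outside that interval is also $o(1)$.*

All amplitudes used below are polynomial in $\alpha$, so the lemma applies uniformly. It shows that the kernels of $U$ and $U/V$ have $L_1$ norm $o(1)$ on $(-\infty,1.5T]$. In particular, $U/V$ is uniformly within $o(1)$ of an element of $\mathcal A$.

Approximate $U/V$ by elements of $\mathcal X$ at $\alpha=\pm1$, and interpolate affinely. This gives $Q=Q_\alpha\in V\mathcal X$ with

$$|Q(j\omega)-U(\omega)|\le o(1)\min(1,|\omega|). \tag{9}$$

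For large $T$ we have $\|Q\|_\infty\le3\epsilon_1$. Lemma 1 then gives filters $\Delta_\alpha$ with $\|\Delta_\alpha\|_\infty\le6\epsilon_1$.

**Step 4: The linear loop.** Put $\bar\zeta:=C(\bar x-x_{\rm u})-P_{\rm u}w_*^\sharp\in L_2$, and consider

$$(I-Q\mathcal Z)e=Q\bar\zeta-w_\alpha^\sharp. \tag{10}$$

Up to $o(1)$ in operator norm, $Q$ delays by at least $1.5T$. By (Z2) and (Z3), the output of $Q\mathcal Z$ is then supported after $1.3T$, up to the same kind of error. Each further application moves this time by $1.4T$. After four applications it is $5.5T$, so (Z2) gives $\|(Q\mathcal Z)^5\|=o(1)$. Thus $I-Q\mathcal Z$ has a uniformly bounded inverse.

We next solve (10) approximately. We have $\dot{\bar\zeta}=\dot y_0+h_*^\sharp$, where $h_*:=C\dot x_*-P_{\rm u}\dot w_*\in L_2$. Define

$$\hat\zeta_0:=\mathbf 1_J\,\widehat{\dot y_0}/(j\omega),\qquad\hat\zeta_*:=\mathbf 1_J\,\hat h_*/(j\omega).$$

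By (9) and the choice of $U_1,U_2$,

$$Q\bar\zeta=U\zeta_0+U\zeta_*^\sharp+o(1),\qquad 2U_1U_2D\zeta_0=w_\alpha^\sharp. \tag{11}$$

Set

$$e^\circ:=\big[U\zeta_0+U_1^2D\zeta_0\big]+\big[U_2^2D\zeta_0+UU_1^2D^2\zeta_0+U\zeta_*^\sharp\big].$$

Every phase occurring here has a nonzero quadratic part. By Lemma 3,

$$\|e^\circ\|_2\le K,\qquad\|e^\circ\|_\infty=o(1). \tag{12}$$

By the same lemma, up to $o(1)$ in $L_2$, the first bracket is supported in $[1.9T,4.6T]$ and the second in $[5.4T,\infty)$. So (Z1) and (Z2) give

$$Q\mathcal Ze^\circ=U^2D\zeta_0+UU_1^2D^2\zeta_0+o(1).$$

Expanding $U^2$ and using (11) shows that $e^\circ$ solves (10) up to $o(1)$. The exact solution of (10) is therefore $e^\circ+o(1)$ in $L_2$.

**Step 5: A homoclinic orbit.** For $\rho\in L_2(\mathbb R;\mathbb R^n)$, define $e$ by

$$(I-Q\mathcal Z)e=Q\bar\zeta-w_\alpha^\sharp+Q\big(C\mathcal S\rho-\nu(\rho)P_{\rm u}w_\circ^\sharp\big), \tag{13}$$

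and put

$$\xi:=\mathcal S(Be+\rho),\quad \nu:=\nu(Be+\rho),\quad x:=\bar x+\xi,\quad w:=w_*^\sharp+\nu w_\circ^\sharp+e .$$

By (7), the pair $(x,w)$ solves (5) exactly when

$$\rho=f(\bar x+\xi)-f(\bar x)-A_T\xi-\bar\rho. \tag{14}$$

The map $\rho\mapsto\xi$ is affine with a uniformly bounded linear part. By (8) and (12), on a ball $\|\rho\|_2\le r_0\le1$ we have

$$\|\xi\|_2\le K,\qquad \|\xi\|_\infty+|\nu|\le o(1)+K\|\rho\|_2 .$$

The right-hand side of (14) thus has Lipschitz constant $o(1)+Kr_0$ on this ball, and norm $o(1)$ at $\rho=0$. For small fixed $r_0$ and large $T$, it is a contraction of the ball. Its fixed point has norm $o(1)$ and is continuous in $\alpha$.

Hence $\nu$ is continuous in $\alpha\in[-1,1]$ and is $o(1)$. Fix a large $T$. By the intermediate value theorem, some $\alpha$ satisfies $\nu=\alpha$. For this $\alpha$, equation (13) reads

$$w=Q\big(C(x-x_{\rm u})-P_{\rm u}w\big).$$

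Equivalently, $w=\Delta_\alpha C(x-x_{\rm u})$. The filter is stable, so this multiplier is its causal response. Since $\Delta_\alpha(0)=0$, we have $w=\Delta_\alpha y$. Together with the bounded filter state, $x$ is therefore a homoclinic orbit of the closed loop. Its output is not constant, because $x$ is uniformly close to $\bar x$.

**Step 6: Splitting.** Add $\sigma(s+\beta)^{-l-1}$ to the filter, where $l\ge0$ is an integer. At $\sigma=0$ the new states do not feed back. The homoclinic orbit persists, and the eigenvalues at the saddle are still $\lambda$ and $-\beta$.

Let $\Psi$ be the adjoint solution that decays at $+\infty$. It is orthogonal to the velocity of the orbit, so it also decays exponentially at $-\infty$. Its components in the new states vanish. Let $b(t)$ be the inner product of its plant component with $B$.

The mode $\lambda$ remains controllable from $w$. Indeed, a left eigenvector annihilating $B$ would have zero filter component, because the filter is stable, and this contradicts (A3). As in Step 1, $b\not\equiv0$.

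The integral in Shilnikov's theorem equals

$$\int_0^\infty\frac{t^le^{-\beta t}}{l!}R(t)\,dt,\qquad R(t):=\int_{\mathbb R}b(t')\,y(t'-t)\,dt' .$$

Suppose it vanishes for every $l$. Then the Laplace transform of the bounded function $R$ has zero Taylor series at $\beta$, so $R=0$ on $(0,\infty)$.

The vector field is analytic and the orbit has compact closure. Hence $y$ extends to a bounded holomorphic function on a strip, and $R$ is analytic. Thus $R\equiv0$ on $\mathbb R$. Differentiating and transforming gives $\hat b\,\overline{\widehat{\dot y}}\equiv0$. This is impossible, since both factors are real analytic and neither vanishes identically.

Shilnikov's theorem therefore applies for some $l$. For small $\sigma$, the norm of the filter is below $\epsilon$. ∎

### C. Application to the Converter

Suppose $\bar v(\theta_1)\ne0$, and decrease $\eta_0$ so that $\bar v\ne0$ and $\phi'<0$ on $I_{\rm u}$. We regard (1) as a system (5) with $u=\eta\tilde v+w$ and $y=\tilde v$.

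**Proposition 2** (Nondegeneracy). *If $\bar v(\theta_1)\ne0$ and the circuit is nonresonant, then (A1)–(A3) hold for all but finitely many $\eta\in(0,\eta_0)$.*

The proof is a transfer function computation and is given in the Appendix.

**Proposition 3** (Cheap return). *For small $\eta_0$, condition (A4) holds for all $\eta\in[0,\eta_0)$.*

*Proof.* Let $\Phi:=\max|\phi|$, and suppose $\phi(\theta_{\rm b})=-\Phi$ for some $\theta_{\rm b}$. Otherwise, change the sign of the input and reverse the direction of rotation below.

Choose a real even function $\chi_0$ with $\chi_0(0)=1$ whose transform is smooth, nonnegative and compactly supported in $\{1<|\omega|<2\}$. Define

$$p_N(t):=\frac{4\Phi}{N}\sum_{l=N+1}^{2N}\chi_0(2^{-l}t).$$

The terms have disjoint spectra in $\{0<|\omega|<2^{-N}\}$, so $|\omega\hat p_N|\le K/N$. Thus $p_N$ is $\delta$-cheap for large $N$. Moreover, $|\chi_0|\le1$, and $\chi_0$ exceeds $1/2$ near zero and decays rapidly. Hence

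$$|p_N|\le4\Phi,\qquad p_N\ge-K/N,\qquad p_N\ge2\Phi\ \text{ for }|t|\le2^N/K. \tag{15}$$

For $\sigma\in[0,1]$, let $x^\sigma$ be the solution with input $\sigma p_N$ that tends to $x_{\rm s}$ as $t\to-\infty$. A contraction on a left half-line shows that it exists, is unique, and is continuous in $\sigma$. By (2), it is bounded on the cylinder and satisfies $|\tilde v|<M$. If $\eta_0M<\Phi$, then along $x^1$

$$\|u-p_N\|_\infty\le\Phi'<\Phi, \tag{16}$$

with $\Phi'$ independent of $N$.

By (15) and (16), for large $N$ we have $\dot\theta>0$ whenever $\theta=\theta_{\rm b}$ modulo $2\pi m$. Also, $\dot\theta\ge\Phi-\Phi'$ for $|t|\le2^N/K$. The lifted angle of $x^1$ therefore passes a lift of $\theta_{\rm b}$ above $\theta_{\rm r}$ and never returns.

For each lift of $x_{\rm s}$, the set of $\sigma$ for which $x^\sigma$ converges to that lift is open. The values $0$ and $1$ do not lie in the same such set. By connectedness, some $x^{\sigma}$ does not converge to $x_{\rm s}$ on the cylinder.

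The input decays, so the limit set of this solution is compact and invariant under the unforced flow. It does not contain $x_{\rm s}$, since otherwise the solution would converge there. By Proposition 1, the limit set is $\{x_{\rm u}\}$. Take $w_*:=\sigma p_N$. ∎

**Theorem 3** (Main result: robustness dichotomy). *Let $\phi$ be admissible and the circuit nonresonant. There is $\eta_0>0$ such that, for every $\eta\in[0,\eta_0)$, the equilibrium $x_{\rm s}$ is AGAS for $H=\eta$, and its margin is positive if and only if*

$$\theta_1\equiv\theta_{\rm r}\quad\text{or}\quad\theta_1\equiv2\vartheta-\theta_{\rm r}\pmod{2\pi}. \tag{17}$$

*If (17) fails, then for every $\epsilon>0$ there is a filter with $\|H-\eta\|_\infty<\epsilon$ for which (1) has an asymptotically stable periodic orbit.*

*Proof.* Nominal AGAS is Proposition 1. By (3), condition (17) is equivalent to $\bar v(\theta_1)=0$, in which case Theorem 1 applies.

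Otherwise, choose a gain $\eta'$ allowed by Proposition 2 with $|\eta'-\eta|<\epsilon/2$. Propositions 2 and 3 and Theorem 2 give $H=\eta'+\Delta$ with $\|\Delta\|_\infty<\epsilon/2$ and a stable periodic orbit. Its basin is open, so $x_{\rm s}$ is not AGAS. ∎

**Corollary 1** (Minimality of the double cover). *An admissible feedback has a positive margin at small gains for every circuit if and only if $\theta_1\equiv\theta_{\rm r}\pmod{2\pi}$. This requires $m\ge2$, and HAC attains $m=2$. Every admissible $2\pi$-periodic feedback has margin zero at all small gains for an open dense set of circuit parameters.*

*Proof.* Sufficiency follows from (3) and Theorem 1.

The second congruence in (17) prescribes $\arg d(j\omega_0)$ modulo $\pi$. This is a polynomial equation in the circuit parameters, and setting $c=g=0$ shows that it is nontrivial. Resonance is the vanishing of a resultant, which is nontrivial by the example in Section V. Outside these two proper algebraic sets, Theorem 3 gives margin zero unless $\theta_1\equiv\theta_{\rm r}$. For $m=1$, the two zeros are distinct modulo $2\pi$. ∎

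## IV. Unmodeled DC Source Dynamics

The condition in [1] does not involve the source parameters $\tau$ and $\kappa$. Theorem 1 shows that, at small gain, HAC also tolerates small unmodeled source dynamics. On the circle, such dynamics can create an oscillation even when the controller is implemented exactly.

Let $\|\cdot\|_1$ denote the $L_1$ norm of an impulse response. We call the dc link *stiff* if

$$\varsigma:=\mu^2\,\|Y\|_1\,\|1/Y_{\rm dc}\|_1<1/5 .$$

As $\tau\to0$, we have $\|1/Y_{\rm dc}\|_1\to1/(g_{\rm dc}+\kappa)$. For any ac circuit, stiffness thus holds when $\kappa$ is large and then $\tau$ is small.

**Theorem 4** (Passive perturbations). *Let $\phi$ be admissible, the circuit nonresonant and the dc link stiff, and suppose (17) fails. There is $\eta_0>0$ such that the following holds for all but finitely many constant gains $H=\eta\in(0,\eta_0)$. For every $\epsilon>0$, some filter with $\|\Delta_{\rm dc}\|_\infty<\epsilon$ gives (1) an asymptotically stable periodic orbit. For $\epsilon<g_{\rm dc}$, the dc-side admittance $Y_{\rm dc}-\Delta_{\rm dc}$ is strictly passive.*

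*Proof.* We apply Theorem 2 with $w=i_\Delta$ and $y=\tilde v$. The proof of Proposition 2 verifies (A1)–(A3) for this input as well.

For (A4), take $w:=Y_{\rm dc}\,p_N/\eta$, which is $\delta$-cheap for large $N$. Along bounded entire solutions, the ac equations give $\|i\|_\infty\le\mu\|Y\|_1\|\tilde v\|_\infty+K$. The dc equations then give

$$\|\tilde v-p_N/\eta\|_\infty\le\varsigma\|\tilde v\|_\infty+M',$$

where $M'$ depends only on the plant. Since $u=\eta\tilde v$, it follows from (15) that

$$\|u-p_N\|_\infty\le\frac{4\Phi\varsigma+\eta M'}{1-\varsigma}.$$

For $\varsigma<1/5$ and small $\eta_0$, this is (16). The rest of the proof of Proposition 3 applies to the inputs $\sigma w$. Finally, $\operatorname{Re}(Y_{\rm dc}-\Delta_{\rm dc})\ge g_{\rm dc}-\epsilon$ in the closed right half-plane. ∎

## V. Example

Take the circuit of [1, Table I]: $\ell=\ell_{\rm g}=200\,\mu$H, $c=300\,\mu$F, $r=r_{\rm g}=1\,$mΩ, $g=1\,$mS and $\omega_0=100\pi$ rad/s. Let $\theta_{\rm r}=0$, with a consistent $i_{\rm r}$.

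The roots of $d$ are $-5$ and approximately $-4.17\pm5773.5j$, so the circuit is nonresonant. Also, $d(j\omega_0)\approx0.00198+0.1253j$, so $\vartheta\approx-89.1^\circ$ and (17) fails for $\theta_1=\pi$.

Both feedbacks in (4) therefore give AGAS with margin zero, for every $\gamma>0$, every $\sigma>0$ and all sufficiently small $\eta$. As $\sigma\to0$, the second feedback converges to HAC locally uniformly on $(-\pi,\pi)$. By Remark 1, HAC itself has margin at least $\gamma/\Gamma-\eta$ whenever this number is positive.

## VI. Summary and Outlook

For admissible feedbacks, nonresonant circuits and small matching gains, AGAS is robust to small linear dynamics exactly when the two equilibria share their dc voltage. The half-angle law enforces this for every circuit. No admissible feedback on the circle can do so.

The construction proves existence only. It bounds neither the order of the filter nor the size of the basin of the periodic orbit, and we expect the former to be large and the latter small. The results do not cover the discontinuous implementation in [1]. Nor do they cover integral dc voltage control [4], under which (A2) fails for the output $\tilde v$. Perturbations of the ac network, and the margin against filters of a fixed order, remain open.

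## Appendix: Proofs of Technical Results

*Proof of Lemma 1.* Let $\mathcal R$ be the ring of real polynomials in $1/(s+\beta)$. It is dense in $\mathcal A$, because $1/(s+\beta)$ maps the half-plane onto a disc. Define two of its elements by

$$\mathsf M:=\frac{\det(s-A_{\rm u})}{(s-\lambda)(s+\beta)^{n-1}},\qquad \mathsf N:=P_{\rm u}V=\frac{s\,C\operatorname{adj}(s-A_{\rm u})B}{(s+\beta)^{n+1}}.$$

They are coprime in $\mathcal R$, by (A3) and because $\mathsf M(0)\ne0$ and $\mathsf M(\infty)=1$. Choose $\mathsf X_0,\mathsf Y_0\in\mathcal R$ with $\mathsf M\mathsf Y_0-\mathsf N\mathsf X_0=1$. The set $\mathcal X:=\mathsf X_0+\mathsf M\mathcal R$ is dense, since $\mathsf M$ is invertible in $\mathcal A$.

For $\mathsf X=\mathsf X_0+\mathsf M\mathsf R$, put $\mathsf Y:=\mathsf Y_0+\mathsf N\mathsf R$ and $Q:=V\mathsf X$. Then

$$1+P_{\rm u}Q=1+\mathsf N\mathsf X=\mathsf M\mathsf Y,\qquad \Delta=\frac{s(s-\lambda)}{(s+\beta)^2}\,\frac{\mathsf X}{\mathsf Y}.$$

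By the maximum principle, $|\mathsf N\mathsf X|\le1/2$ in the closed right half-plane. Hence $\mathsf Y$ has no zero there, $\mathsf Y(\infty)=1$, and $\|\Delta\|_\infty\le2\|Q\|_\infty$.

For a large integer $l$, realize $\Delta$ with the Hurwitz characteristic polynomial $(s+\beta)^l\mathsf Y$. The closed-loop characteristic polynomial is

$$\det(s-A_{\rm u})\,(s+\beta)^l\,\mathsf Y\,(1-P_{\rm u}\Delta)=(s-\lambda)(s+\beta)^{n-1+l}.\qquad∎$$

*Proof of Lemma 2.* The equation $\dot\xi=A_T\xi$ has exponential dichotomies on $(-\infty,0]$ and $[5T,\infty)$, with constants independent of $T$. It is uniformly exponentially stable on $[0,5T]$, since there $A_T$ is close to $A_{\rm s}$ outside two intervals of fixed length.

Given a forcing $h$, take the dichotomy solution on $(-\infty,0]$ with zero unstable component at time $0$, and continue it forward. It is square integrable on $[5T,\infty)$ exactly when

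$$\Lambda_T(h):=\psi(0)^\top\xi(5T)+\int_{5T}^\infty(\psi^\sharp)^\top h\,dt=0 .$$

The functional $\Lambda_T$ has a kernel bounded by $Ke^{-k|t-5T|}$ and equal to $\psi^\sharp$ for $t>T$. Thus $\Lambda_T(Bw_\circ^\sharp)$ tends to the nonzero number in (6).

Put $\nu(h):=-\Lambda_T(h)/\Lambda_T(Bw_\circ^\sharp)$, and let $\mathcal Sh$ be the solution for the forcing $h+\nu(h)Bw_\circ^\sharp$. Variation of constants gives

$$
\begin{aligned}
|\nu(h)|&\le K\int e^{-k|t'-5T|}\,|h(t')|\,dt',\\
|\mathcal Sh(t)|&\le K\int e^{-k|t-t'|}\big(|h(t')|+|\nu(h)|\,|w_\circ^\sharp(t')|\big)\,dt'.
\end{aligned}\tag{18}
$$

This proves uniform boundedness and (8).

On $(-\infty,0]$, any $W^{1,2}$ solution of (7) differs from the dichotomy solution by a multiple of $\dot x_0$, with coefficient $O(|\xi(0)|)$. Repeating the argument shows that every such pair $(\xi,\nu)$ satisfies

$$\|\xi\|_2+|\nu|\le K(\|h\|_2+|\xi(0)|). \tag{19}$$

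Let $\|e\|_2=1$. For (Z1), put $\xi':=(j\omega-A_{\rm s})^{-1}Be$. Within distance $T/20$ of the support of $e$, we have $A_T-A_{\rm s}=o(1)$. Elsewhere, $\xi'$ has exponentially small norm. Thus $(\mathcal SBe-\xi',\nu(Be))$ solves (7) with a forcing of norm $o(1)$, and by (18) its state at time $0$ is $o(1)$. By (19), $\mathcal SBe=\xi'+o(1)$ and $\nu(Be)=o(1)$. This is (Z1). The same argument with $A_{\rm u}$ gives (Z2).

For (Z3), the terms without $\nu$ are controlled by the exponentially decaying kernels. If $t\ge5.05T$, then $\nu(Be)=o(1)$ by (18). Otherwise $t-0.1T<4.95T$. Before that time, $w_\circ^\sharp$ and its convolutions with these kernels have norm $o(1)$. ∎

*Proof of Lemma 3.* Suppose first that $a$ is smooth. Van der Corput's lemma [18, Ch. VIII], applied on each frequency half-line, bounds the inverse transform by $KT^{-1/2}$.

Outside $[t_-T,t_+T]$, the phase $\omega t-T\varphi$ has derivative of modulus at least $k(T+|t|)$. Its second derivative is $O(T)$, and its third derivative vanishes. Two integrations by parts bound the inverse transform there by $K(T+|t|)^{-2}$. This proves all claims for smooth $a$.

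A general $a$ is an $L_2$ limit of smooth amplitudes compactly supported in $\{0<|\omega|<\delta\}$. The approximation error controls both the $L_2$ norm and the supremum norm of the inverse transform, uniformly in $T$. ∎

*Proof of Proposition 2.* We treat the matching input $u=\eta\tilde v+w_1$ and the dc input $i_\Delta=w_2$ together. Condition (A1) follows from Proposition 1. The saddle angle $\theta_{\rm u}\in I_{\rm u}$ determines the gain through $\eta=\phi(\theta_{\rm u})/\bar v(\theta_{\rm u})$. It therefore suffices to exclude finitely many values of $\theta_{\rm u}$.

Let subscripts $\pm$ denote evaluation at $s\pm j\omega_0$. Put

$$v_\theta:=v_{\rm dc,r}+\bar v(\theta),\qquad i_\theta:=\mu v_\theta\operatorname{Im}Y(j\omega_0)+|\iota|\sin(\theta-\vartheta).$$

Here $i_\theta$ is the steady-state value of $\operatorname{Im}(e^{-j\theta}i)$. Define the polynomials

$$
\begin{aligned}
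L&:=(1+\tau s)\,d_+d_-,\\
F&:=L\big[Y_{\rm dc}+\tfrac{\mu^2}{2}(Y_++Y_-)\big],\\
G_\theta&:=\mu L\big[i_\theta+\tfrac{j\mu}{2}v_\theta(Y_+-Y_-)\big].
\end{aligned}
$$

Linearizing (1) at an equilibrium with angle $\theta$ and eliminating the source and ac states gives

$$F\,\delta v_{\rm dc}+G_\theta\,\delta\theta=Lw_2,\qquad(s+\phi')\,\delta\theta=\eta\,\delta v_{\rm dc}+w_1 .$$

Consequently,

$$\delta v_{\rm dc}=\frac{-G_\theta w_1+(s+\phi')Lw_2}{(s+\phi')F+\eta G_\theta}. \tag{20}$$

The denominator has degree nine and is a constant multiple of the characteristic polynomial.

*Condition (A2).* The output at the saddle is $\bar v(\theta_{\rm u})\ne0$. The two static gains in (20) are

$$\frac{\bar v'}{\phi'-\eta\bar v'}\qquad\text{and}\qquad\frac{\phi'}{G_0(\phi'-\eta\bar v')}.$$

For $\eta>0$, either gain agrees at the two equilibria only if $\theta_{\rm u}$ is a critical point of $\bar v'(\theta_{\rm r})\phi-\phi'(\theta_{\rm r})\bar v$. This analytic periodic function vanishes at $\theta_{\rm r}$ but not at $\theta_1$. It therefore has finitely many critical points per period.

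*Stable modes in (A3).* By nonresonance, $d_+$ and $d_-$ have no common root. They are conjugate polynomials, so neither has a real root. At $s=-1/\tau$ we have $F=\kappa d_+d_-\ne0$ and $G_\theta=0$. At a root of $d_\pm$,

$$F=\tfrac{\mu^2}{2}(1+\tau s)q_\pm d_\mp\ne0,\qquad G_\theta=\pm jv_\theta F .$$

All these roots are stable and $\phi'(\theta_{\rm u})<0$. Hence the denominator of (20) at the saddle does not vanish at any root of $L$. The remaining root $-\phi'(\theta_{\rm u})$ of the numerator for $w_2$ is positive. This settles the input $w_2$.

For $w_1$, a stable common root $s_0$ of numerator and denominator must be one of the finitely many roots of $F$. These do not depend on $\theta$, and they satisfy $L(s_0)\ne0$. The function $\theta\mapsto G_\theta(s_0)$ is a trigonometric polynomial whose $\sin(\theta-\vartheta)$ coefficient is $\mu L(s_0)|\iota|\ne0$. It has finitely many zeros per period, which we exclude.

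*Controllability of $\lambda$.* A left eigenvector for $\lambda$ with zero angle component would be a left eigenvector of the Hurwitz matrix $A(\theta_{\rm u})$, which is impossible. This settles $w_1$.

If instead its $v_{\rm dc}$ component is zero, then its source and ac components vanish, since those blocks are Hurwitz and feed only $v_{\rm dc}$. The $v_{\rm dc}$ column and $\eta>0$ then force the angle component to vanish too. This settles $w_2$. ∎
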